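# Minimax Dynamic Regret for Unconstrained Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unconstrained adversarial linear bandits in $\mathbb R^d$, Rumi et al. (2026) obtained expected regret $\tilde O(\sqrt{d(1+S_T)T})$ against an oblivious comparator sequence with an unknown number $S_T$ of switches. We give a parameter-free algorithm with regret $O(\sqrt{T(r(d+S_T)+L)})$ against comparators in the unit ball. Here $r\le\min\{d,1+S_T\}$ is the dimension that the comparators span, and $L$ is a single additive logarithm. The bound extends to path-length and to arbitrary norms, and holds with high probability for all sequences at once, so the comparators may be chosen in hindsight. A lower bound matches it up to a universal constant. More generally, the minimax regret against any bounded class of sequences containing the origin is a truncated Gaussian width, up to a factor $\log^{3/2}(2T)$.

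## 1 Introduction

In online learning, a learner makes repeated decisions against an environment about which nothing statistical is assumed. The *unconstrained linear bandit* is the following $T$-round game. On round $t$ the adversary picks $\ell_t\in\mathbb R^d$ with $\|\ell_t\|\le G$, possibly using everything that happened on earlier rounds. The learner picks $w_t\in\mathbb R^d$ and sees only the number $\langle\ell_t,w_t\rangle$. The learner knows $G$ and $T$.

When the environment drifts, the natural benchmark is a sequence $u=(u_1,\dots,u_T)$, and performance is measured by the *dynamic regret*

$$R_T(u)=\sum_{t=1}^T\langle\ell_t,w_t-u_t\rangle .$$

The domain is unbounded, so one also asks that the learner's own cumulative loss $R_T(0)$ stay below a chosen budget $G\epsilon$.

Any useful bound must depend on the complexity of $u$. The usual measures are its size, path-length and number of switches:

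$$M=\max_t\|u_t\|,\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|,\qquad S_T=\sum_{t=2}^T\mathbb I\{u_t\ne u_{t-1}\}.$$

We add its *rank* $r=\dim\operatorname{span}\{u_1,\dots,u_T\}$. The rank is small when the environment revisits a few regimes, or moves inside an unknown low-dimensional subspace.

Rumi et al. (2026) proved $\mathbb E R_T(u)=\tilde O(GM\sqrt{d(1+S_T)T})$ for an oblivious $u$, without knowing $S_T$. Jacobsen et al. (2026) replaced $S_T$ by $P_T/M$. These bounds charge a factor $d$ for every switch and carry multiplicative logarithms. When the comparator depends on the play, the expected bounds of Jacobsen et al. lose a further factor $\sqrt d$, and they ask whether this is necessary.

### 1.1 Our Contributions

For $u\neq0$ put

$$\Gamma=\min\Big\{d\Big(1+\frac{P_T}M\Big),\ r\Big(d+\frac{P_T}M\Big)\Big\},\qquad L=\log\Big(1+\frac{M\sqrt T}{\epsilon}\Big).\tag{1}$$

Our main result (Theorem 6) is an algorithm that has $R_T(0)\le G\epsilon$ on every run and, with probability at least $1-\delta$,

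$$R_T(u)\le G\epsilon+O\Big(GM\sqrt{T\big(\Gamma+L+\log(2/\delta)\big)}\Big)\quad\text{for all }u\text{ simultaneously.}$$

It is given no information about $u$. The result improves on earlier work in three ways.

- **The dimension and the switches add.** Since $P_T\le2MS_T$ and $r\le\min\{d,1+S_T\}$, we have $\Gamma\le2r(d+S_T)\le4d(1+S_T)$. For a comparator that alternates between two unknown orthogonal unit vectors, with $S_T=d=\sqrt T$, the earlier bounds are linear in $T$ and ours is $O(T^{3/4})$.
- **The comparator need not be oblivious.** Choosing it in hindsight, norm included, costs only a constant factor. This answers the question of Jacobsen et al. and removes the obliviousness assumption of Rumi et al.
- **The rate is exact.** Theorem 9 matches the dependence on $d,T,M,P_T,r$ and $\epsilon$ up to a universal constant, apart from the additive budget $G\epsilon$.

The rank-adaptive algorithm is not computationally efficient. Theorem 7 gives the same guarantees with $d(1+P_T/M)$ in place of $\Gamma$, in time $O(d\log T)$ per round. Theorem 10 determines the minimax regret of a general comparator class up to a factor $\log^{3/2}(2T)$.

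### 1.2 Related Works

**Dynamic regret in online learning.** Tracking bounds go back to Herbster and Warmuth (1998) and Zinkevich (2003). Optimal adaptation to path-length is due to Zhang et al. (2018), and to Jacobsen and Cutkosky (2022) in unbounded domains. Bousquet and Warmuth (2002) showed that recurring comparators are cheaper to track with expert advice. Under full information, chaining gives regret bounds for general classes (Cesa-Bianchi and Lugosi, 1999; Foster et al., 2015).

**Comparator-adaptive methods.** We use the duality between wealth and regret (McMahan and Orabona, 2014; Orabona and Pál, 2016), and we learn the betting fraction online, as Cutkosky and Orabona (2018) do. Our exponential weights carry a quadratic penalty in the style of Koolen and van Erven (2015). Comparator adaptivity under bandit feedback was introduced by van der Hoeven et al. (2020).

**Dynamic regret with bandit feedback.** With finitely many arms, adapting to $S_T$ at the optimal rate is impossible against adaptive adversaries (Marinov and Zimmert, 2021) and possible against oblivious ones (Zhang, 2026). Luo et al. (2022) treated linear bandits with known $S_T$. The works closest to ours are Rumi et al. (2026) and Jacobsen et al. (2026). The latter also gives high-probability bounds, and refinements in terms of the individual $\|\ell_t\|$ and $\|u_t\|$ that we do not pursue. For static regret on the unit ball, Mayo (2026) obtains $\tilde O(\sqrt{dT})$ against the best action in hindsight.

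**Notation.** The norm $\|\cdot\|$ is Euclidean and $\mathcal B$ is the unit ball. The letters $C,c$ denote positive universal constants that may change between occurrences. For sequences, $\langle x,y\rangle=\sum_t\langle x_t,y_t\rangle$, $\|x\|_2^2=\sum_t\|x_t\|^2$ and $\|x\|_1=\sum_t\|x_t\|$. We work with the gains $g_t=-\ell_t/G\in\mathcal B$. We write $\mathbb E_t$ for expectation over the learner's round-$t$ draws, given the past and $g_t$.

The *Gaussian width* of a class $\mathcal U$ of sequences is $\omega(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\langle\xi,u\rangle$, where $\xi$ is standard Gaussian in $(\mathbb R^d)^T$. By Gaussian concentration, any $D$-Lipschitz functions $F_1,\dots,F_N$ satisfy

$$\mathbb E\max_iF_i(\xi)\le\max_i\mathbb EF_i(\xi)+D\sqrt{2\log N}.\tag{2}$$

## 2 Combining Guarantees via Shared Probing

Rumi et al. combine $N$ learners by playing one at random, which costs a factor polynomial in $N$. We will need exponentially many learners, so they must share their feedback. A coin decides whether to bet or to explore, as in Bubeck et al. (2012). On an exploration round we play a tiny multiple of a random sign vector, and every learner receives the resulting estimate.

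A *base strategy* outputs on round $t$ a vector $a_t$ with $\|a_t\|\le1/4$, computed from the earlier estimates.

> **Algorithm 1: Shared Probing Interface**
>
> **Input:** $\epsilon>0$; countably many base strategies $i$, with weights $\pi_i>0$ such that $\sum_i\pi_i\le1$.
>
> Set $W_0=\epsilon$ and $q_0(i)=\pi_i$. For $t=1,\dots,T$:
>
> 1. Get $a_t^i$ from each strategy, and let $\bar a_t=\sum_iq_{t-1}(i)a_t^i\big/\sum_iq_{t-1}(i)$.
> 2. Draw $b_t\in\{0,1\}$ and $s_t\in\{\pm1\}^d$ uniformly and independently.
> 3. If $b_t=0$, play $w_t=W_{t-1}\bar a_t$ and set $\hat g_t=0$.
> 4. If $b_t=1$, play $w_t=W_{t-1}s_t/(2T\sqrt d)$, recover $\langle g_t,s_t\rangle$ from the feedback, and set $\hat g_t=\langle g_t,s_t\rangle s_t$.
> 5. Set $W_t=W_{t-1}+\langle g_t,w_t\rangle$ and $q_t(i)=q_{t-1}(i)\exp\big(\langle\hat g_t,a_t^i\rangle-8b_t\|a_t^i\|^2\big)$. Send $\hat g_t$ to every strategy.

The wealth satisfies $W_t\ge W_{t-1}/2>0$, and

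$$R_T(u)/G=\epsilon+\langle g,u\rangle-W_T.\tag{3}$$

Hence $R_T(0)\le G\epsilon$ and $R_T(u)\le G\epsilon+GMT$ on every run.

The estimate $\hat g_t$ can be long, but its projection on a fixed direction has dimension-free tails.

**Lemma 1.** *Let $\|g\|\le1$, let $\|a\|\le1/4$, and let $s$ be uniform on $\{\pm1\}^d$. Then*
$$\mathbb E\exp(\langle s,a\rangle\langle s,g\rangle)\le1+\langle g,a\rangle+3\|a\|^2 .$$

*Proof.* The variable $X=\langle s,a\rangle\langle s,g\rangle$ has mean $\langle g,a\rangle$. Even moments of a sign sum are at most those of a Gaussian with the same variance, so Cauchy–Schwarz gives $\mathbb E|X|^k\le(2k-1)!!\,\|a\|^k$. For $k\ge2$ we have $(2k-1)!!/k!\le\frac38 2^k$. The terms of order $k\ge2$ in the exponential series therefore sum to at most $\frac38\sum_{k\ge2}(2\|a\|)^k\le3\|a\|^2$. ∎

Write $\zeta_t=g_t/2-\hat g_t$ for the estimation error. Let $a$ be determined by the past, with $\|a\|\le1/4$, and put $x=\langle g_t,a\rangle$. Lemma 1 applied to $-a$ gives

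$$\mathbb E_te^{\langle\zeta_t,a\rangle}\le e^{x/2}\big(1-\tfrac x2+\tfrac32\|a\|^2\big)\le e^{\frac32\|a\|^2}.\tag{4}$$

**Proposition 2.** *Against any adversary, there is a random variable $Z\ge0$ with $\mathbb EZ\le1$ such that, on every run and for every strategy $i$,*
$$\langle g,a^i\rangle\le19\|a^i\|_2^2+4\log(1/\pi_i)+6\Lambda,\qquad\text{where }\ \Lambda=\log(1+Z)+\log(1+W_T/\epsilon).$$

*Proof.* Let $\Phi_t=\sum_iq_t(i)$. We first compare $\Phi_t$ with $W_t$. Fix $t$, and put $x_i=\langle g_t,a_t^i\rangle$, $n_i=\|a_t^i\|^2$ and $\bar x=\langle g_t,\bar a_t\rangle$. Since $1+x_i-2n_i\ge5/8$,
$$1+x_i+3n_i\le(1+x_i-2n_i)(1+8n_i)\le(1+x_i-2x_i^2)\,e^{8n_i}.$$
Lemma 1 and Jensen's inequality then give $\mathbb E_t[\Phi_t/\Phi_{t-1}\mid b_t=1]\le1+\bar x-2\bar x^2$. When $b_t=1$ we also have $W_t/W_{t-1}\ge1-\frac1{2T}$. When $b_t=0$, we have $\Phi_t=\Phi_{t-1}$ and $W_{t-1}/W_t=1/(1+\bar x)\le1-\bar x+2\bar x^2$. Averaging over $b_t$,
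$$\mathbb E_t\frac{\Phi_t}{W_t}\le\Big(1-\frac1{2T}\Big)^{-1}\frac{\Phi_{t-1}}{W_{t-1}}.$$
So $Z_1=\epsilon\Phi_T/W_T$ has $\mathbb EZ_1\le2$. By (4), the variable $Z_2=\sum_i\pi_i\exp(\langle\zeta,a^i\rangle-\frac32\|a^i\|_2^2)$ has $\mathbb EZ_2\le1$.

Keeping only the $i$th term of $\Phi_T$ and of $Z_2$ yields
$$\langle\hat g,a^i\rangle\le8\|a^i\|_2^2+\log\frac1{\pi_i}+\log\frac{Z_1W_T}\epsilon,\qquad\langle\zeta,a^i\rangle\le\frac32\|a^i\|_2^2+\log\frac1{\pi_i}+\log Z_2 .$$
The left sides add up to $\frac12\langle g,a^i\rangle$. Set $Z=(Z_1+Z_2)/3$. By the AM–GM inequality, $Z_1Z_2W_T/\epsilon\le(Z+W_T/\epsilon)^3\le e^{3\Lambda}$, and the claim follows. ∎

Thus a strategy can gain much only if the learner becomes rich or the single variable $Z$ is large. The dimension does not appear. The next lemma turns bounds of this kind into regret bounds.

**Lemma 3.** *For all $B,Y\ge0$,*
$$B\sqrt{\log(1+Y)}\le\epsilon Y+B\sqrt{2\log(1+B/\epsilon)}.\tag{5}$$
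*Consequently, if $\langle g,u\rangle\le A+B\sqrt{\log(1+W_T/\epsilon)}$, then $R_T(u)/G\le\epsilon+A+B\sqrt{2\log(1+B/\epsilon)}$.*

*Proof.* If $Y\ge B^2/\epsilon^2$, the left side of (5) is at most $B\sqrt Y\le\epsilon Y$. Otherwise $1+Y\le(1+B/\epsilon)^2$. For the second claim, take $Y=W_T/\epsilon$ and use (3). ∎

## 3 Linear Bandits

We now choose the base strategies. A fixed sequence is itself a strategy, once it is scaled and its large entries are removed. We use the links of a chaining construction. The required fact is the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1): every nonempty bounded subset $\mathcal U$ of a Euclidean space has nonempty subsets $\mathcal N_0,\mathcal N_1,\dots$ with $|\mathcal N_k|\le2^{2^k}$ and

$$\sup_{u\in\mathcal U}\sum_{k\ge0}2^{k/2}\min_{v\in\mathcal N_k}\|u-v\|_2\le C\omega(\mathcal U).\tag{6}$$

**Proposition 4.** *Let $(\mathcal U_j)$ be countably many nonempty bounded classes, with radii $D_j=\sup_{v\in\mathcal U_j}\|v\|_2$ and weights $\nu_j>0$ such that $\sum_j\nu_j\le1$. There is an instance of Algorithm 1 such that, on every run, for all $j$, all $M\ge0$ and all $u\in M\mathcal U_j$,*
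$$R_T(u)\le G\epsilon+CGM\Big(\omega(\mathcal U_j)+D_j\sqrt{\log(e/\nu_j)+\log(1+MD_j/\epsilon)+\log(1+Z)}\Big),$$
*where $Z$ is the variable of Proposition 2.*

*Proof.* Take sets $\mathcal N_{j,k}$ satisfying (6) for $\mathcal U_j$, and let
$$\mathcal T_{j,k}=\mathcal N_{j,k}\cup(\mathcal N_{j,k+1}-\mathcal N_{j,k}),\qquad|\mathcal T_{j,k}|\le2^{4\cdot2^k}.$$
For each $j,k$, each $v\in\mathcal T_{j,k}$ and each integer $m\ge0$, include the strategy
$$a_t=\lambda v_t\,\mathbb I\{\lambda\|v_t\|\le1/4\},\qquad\lambda=2^m/\|v\|_2$$
(the zero strategy if $v=0$). Give it weight $\nu_j2^{-k-1}2^{-4\cdot2^k}2^{-m-1}$. These weights sum to at most one.

Fix a run and an index $j$, and put $H=\log(e/\nu_j)+\Lambda\ge1$. Let $v\in\mathcal T_{j,k}$ be nonzero. Each removed entry has $\|v_t\|\le4\lambda\|v_t\|^2$, so Proposition 2 gives
$$\langle g,v\rangle\le\frac{\langle g,a\rangle}\lambda+4\lambda\|v\|_2^2\le C\|v\|_2\big(2^m+2^{-m}(2^k+H)\big).$$
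This holds for every $m$. Choosing $m$ with $4^m\le2^k+H<4^{m+1}$, we obtain
$$\langle g,v\rangle\le C\|v\|_2\sqrt{2^k+H}\qquad\text{for all }k\text{ and all }v\in\mathcal T_{j,k}.$$

Now let $v\in\mathcal U_j$, and let $v^k$ be a nearest point of $\mathcal N_{j,k}$. By (6), $v^k\to v$. Following Dirksen (2015), we start the chain at the level $k_0$ with $2^{k_0}\le H<2^{k_0+1}$:
$$\begin{aligned}\langle g,v\rangle&=\langle g,v^{k_0}\rangle+\sum_{k\ge k_0}\langle g,v^{k+1}-v^k\rangle\\&\le CD_j\sqrt H+C\sum_{k\ge k_0}2^{k/2}\big(\|v-v^k\|_2+\|v-v^{k+1}\|_2\big)\\&\le C\big(D_j\sqrt H+\omega(\mathcal U_j)\big).\end{aligned}$$
Multiply by $M$, separate the term $\log(1+W_T/\epsilon)$ from $H$, and apply Lemma 3 with $B=CMD_j$. ∎

It remains to compute a width. We do so with the tracking bound for gradient ascent (Zinkevich, 2003), which avoids a union bound over switching times. Given any vectors $x_1,\dots,x_T$ and $\eta>0$, let $z_1=0$ and let $z_{t+1}$ be the projection of $z_t+\eta x_t$ onto the unit ball. Every sequence $v$ in the unit ball with path-length at most $p$ satisfies

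$$\langle x,v-z\rangle\le\frac{2(1+p)}\eta+\frac\eta2\|x\|_2^2.\tag{7}$$

To see this, sum $2\eta\langle x_t,v_t-z_t\rangle\le\|v_t-z_t\|^2-\|v_t-z_{t+1}\|^2+\eta^2\|x_t\|^2$ over $t$, and use $\|v_t-z_t\|^2-\|v_{t-1}-z_t\|^2\le4\|v_t-v_{t-1}\|$.

For integers $p\ge1$ and $1\le r\le d$, let $\mathcal U_{p,r}$ be the class of sequences in $\mathcal B$ with path-length at most $p$ and rank at most $r$.

**Lemma 5.** $\omega(\mathcal U_{p,r})\le C\sqrt{T\min\{dp,\ r(d+p)\}}$.

*Proof.* Let $\mathcal X$ be the class of sequences in the unit ball of $\mathbb R^r$ with path-length at most $p$. For $A\in\mathbb R^{d\times r}$ define $F_A(\xi)=\sup_{v\in\mathcal X}\sum_t\langle\xi_t,Av_t\rangle$. Suppose that $\|A\|_{\rm op}\le1$, and apply (7) to $x_t=A^\top\xi_t$. Since $z_t$ is independent of $\xi_t$ and $\mathbb E\|x_t\|^2\le r$,
$$\mathbb EF_A\le\inf_{\eta>0}\big(4p/\eta+\eta rT/2\big)=\sqrt{8prT}.$$
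The case $r=d$, $A=I$ gives the first bound, because $\mathcal U_{p,r}\subseteq\mathcal U_{p,d}$.

For the second, every $u\in\mathcal U_{p,r}$ has the form $u_t=Av_t$, where $v\in\mathcal X$ and $A$ has orthonormal columns. The operator-norm unit ball has a $\frac12$-net $\mathcal N$ of size at most $5^{dr}$. The map $A\mapsto F_A(\xi)$ is a seminorm, so $\sup_{\|A\|_{\rm op}\le1}F_A\le2\max_{A\in\mathcal N}F_A$. Each of these $F_A$ is $\sqrt T$-Lipschitz in $\xi$. By (2),
$$\omega(\mathcal U_{p,r})\le2\sqrt{8prT}+2\sqrt{2Tdr\log5}.\qquad∎$$

**Theorem 6.** *There is an instance of Algorithm 1, depending only on $d,T,G,\epsilon$, with the following property against every adversary. There is a random variable $Z\ge0$ with $\mathbb EZ\le1$ such that, on every run, $R_T(0)\le G\epsilon$ and*
$$R_T(u)\le G\epsilon+CGM\sqrt{T\big(\Gamma+L+\log(1+Z)\big)}\qquad\text{for all }u\ne0,\tag{8}$$
*with $\Gamma$ and $L$ as in (1). In particular:*

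1. *With probability at least $1-\delta$, (8) holds for all $u\neq0$ with $\log(2/\delta)$ in place of $\log(1+Z)$.*
2. *For any random $u$, even one chosen after the game, $\mathbb ER_T(u)\le2G\epsilon+CG\,\mathbb E\big[M\sqrt{T(\Gamma+L)}\big]$.*

*Proof.* Apply Proposition 4 to the classes $\mathcal U_{p,r}$, which have radius $\sqrt T$, with weights $\nu_{p,r}=2^{-p-r}$. A sequence $u\neq 0$ of rank $r$ lies in $M\mathcal U_{p,r}$ for $p=\lfloor P_T/M\rfloor+1$. For this pair,
$$\min\{dp,r(d+p)\}\le2\Gamma,\qquad\log(e/\nu_{p,r})\le1+p+r\le3\Gamma .$$
Lemma 5 now gives (8). Item 1 is Markov's inequality. For item 2, use (5) with $Y=Z$ to turn (8) into the pathwise bound
$$R_T(u)\le G\epsilon(1+Z)+CGM\sqrt{T(\Gamma+L)},$$
and take expectations. ∎

Further classes can be added by halving the weights. For example, suppose that the increments $u_t-u_{t-1}$, with $u_0=0$, have $K$ nonzero coordinates in total. Such sequences lie in a union of $\binom{dT}K$ subspaces of dimension $K$. By (2), those with $M\le1$ form a class of width at most $C\sqrt{TK\log(edT/K)}$. With weights $2^{-K-1}$, one algorithm therefore also achieves (8) with $K\log(edT/K)$ in place of $\Gamma$.

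### 3.1 An Efficient Instance

If we do not adapt to the rank, logarithmically many strategies suffice. For $k=0,\dots,\lfloor\log_4T\rfloor$, set $\lambda_k=2^k/(16\sqrt T)\le1/16$ and $\pi_k=2^{-k-1}$. Let $z^k$ be the gradient ascent iterates of (7) on the estimates $\hat g_t$, with step $\lambda_k/d$. Strategy $k$ outputs $a_t^k=\lambda_kz_t^k$.

**Theorem 7.** *This instance uses $O(d\log(2T))$ arithmetic operations per round and satisfies all conclusions of Theorem 6 with $d(1+P_T/M)$ in place of $\Gamma$.*

*Proof.* The running time is immediate. Fix $k$, and write $\lambda=\lambda_k$, $z=z^k$ and $y_t=\langle g_t,s_t\rangle$. For the analysis only, let $\tilde z$ be gradient ascent on the errors $\zeta_t$ with the same step. This is the ghost-iterate device of Nemirovski et al. (2009), which Jacobsen et al. (2026) also use.

We have $\|\hat g_t\|^2\le dy_t^2$. Since $\langle g_t,\hat g_t\rangle\ge0$, we also have $\|\zeta_t\|^2\le\frac14+dy_t^2$. Put $v=u/M$ and $p=P_T/M$. Apply (7) to both $\hat g$ and $\zeta$, add the two bounds, and multiply by $\lambda$. As $\hat g+\zeta=g/2$, this gives
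$$\frac\lambda2\langle g,v\rangle\le\frac12\langle g,a^k\rangle+4d(1+p)+\frac{\lambda^2T}8+\sum_tX_t^k,\qquad X_t^k=\lambda\langle\zeta_t,\tilde z_t-z_t\rangle+\lambda^2y_t^2.\tag{9}$$

The variables $X_t^k$ do not depend on $u$. By (4), $\mathbb E_te^{2\lambda\langle\zeta_t,\tilde z_t-z_t\rangle}\le e^{24\lambda^2}$. By Lemma 1 with $a=2\lambda^2g_t$, we have $\mathbb E_te^{2\lambda^2y_t^2}\le e^{3\lambda^2}$. Cauchy–Schwarz gives $\mathbb E_te^{X_t^k}\le e^{14\lambda^2}$, so
$$Z'=\sum_k\pi_k\exp\Big(\sum_tX_t^k-14\lambda_k^2T\Big)$$
has mean at most one. Moreover, $\sum_tX_t^k\le14\lambda_k^2T+\log(1/\pi_k)+\log Z'$ for every $k$.

Let $\bar Z=(Z+Z')/2$ and $H=d(1+p)+\log(1+\bar Z)+\log(1+W_T/\epsilon)$. Insert the last bound and Proposition 2 into (9). Using $\|a^k\|_2^2\le\lambda_k^2T\le4^k$ and $\log(1/\pi_k)\le4^k$, we get
$$\langle g,v\rangle\le C\sqrt T\,(2^k+2^{-k}H).$$
If $H\le T$, the choice $k=\lfloor\log_4H\rfloor$ gives $\langle g,v\rangle\le C\sqrt{TH}$. If $H>T$, the same bound follows from $\langle g,v\rangle\le T$. Lemma 3 yields (8) with $\bar Z$ in place of $Z$ and $d(1+p)$ in place of $\Gamma$. Items 1 and 2 follow as before. ∎

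### 3.2 On the Role of Obliviousness

Theorem 6 allows the comparator to be chosen last. We now show that the same regret is unavoidable when it is chosen first and only the losses adapt, which is the model of Rumi et al.

In the lower bounds, learners are assumed to have integrable actions against every randomized adversary, so that expected regret is defined. We represent the learner's randomness by a seed drawn at the start. The adversary hides a comparator and recenters the gains using its posterior distribution, so that the learner earns nothing on average. By Bayes' rule, this posterior is determined by past actions and observations, so the adversary does not need to see the seed.

**Lemma 8.** *For all $n,m\ge1$, there are a random $v$ in the unit ball of $\mathbb R^m$, drawn before play, and an $n$-round adaptive adversary with $\|g_t\|\le1$, such that every learner has*
$$\mathbb E\langle g_t,w_t\rangle=0\ \text{ for all }t,\qquad\mathbb E\sum_{t=1}^n\langle g_t,v\rangle\ge\frac{\min\{n,\sqrt{mn}\}}{6\pi^2}.$$

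*Proof.* Let $f(x)=\prod_{i=1}^m\sqrt m\cos^2(\pi\sqrt m\,x_i/2)$ on the cube $[-m^{-1/2},m^{-1/2}]^m$, and $f=0$ elsewhere. This is a symmetric $C^1$ density supported in the unit ball. Its score $\nabla\log f$ has mean zero and covariance $\pi^2mI$. Draw $v,N_1,\dots,N_n$ independently from $f$, and set $\beta=\min\{1,\sqrt{m/n}\}$.

Let $\hat w_t=w_t/\|w_t\|$, or a fixed unit vector if $w_t=0$, and let $o_t=\langle\hat w_t,\beta v+N_t\rangle$. Let $\mathcal H_t$ be generated by the seed and $o_1,\dots,o_t$. The adversary plays
$$g_t=\tfrac13\big(\beta(v-\mu_t)+N_t\big),\qquad\mu_t=\mathbb E[v\mid\mathcal H_{t-1}].$$
The round-$t$ feedback is $\mathcal H_t$-measurable, so $w_t$ is $\mathcal H_{t-1}$-measurable. Since $\mathbb E[g_t\mid\mathcal H_{t-1}]=0$, the first claim holds. Also $\mathbb E\langle g_t,v\rangle=\frac\beta3\mathbb E\|v-\mu_t\|^2$.

We bound this error by the van Trees argument (Gill and Levit, 1995). Condition on the seed. The joint density of $(v,o)$ is
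$$\varphi(v,o)=f(v)\prod_tf_t\big(o_t-\beta\langle\hat w_t,v\rangle\big),$$
where $f_t$ is the marginal of $f$ in the direction $\hat w_t$, and $\hat w_t$ is a function of $o_1,\dots,o_{t-1}$. The score of $f_t$ is a conditional expectation of $\langle\hat w_t,\nabla\log f(N_t)\rangle$. Given $v$ and the past, it therefore has mean zero and second moment at most $\pi^2m$. So the terms of $\sigma=\nabla_v\log\varphi$ are orthogonal, and
$$\mathbb E\|\sigma\|^2\le\pi^2m^2+\beta^2n\pi^2m\le2\pi^2m^2.$$
The density $\varphi$ is $C^1$ and compactly supported in $v$, and $\mu_t$ depends only on $o$. Integration by parts gives $\mathbb E\langle\sigma,v-\mu_t\rangle=-m$. By Cauchy–Schwarz, $\mathbb E\|v-\mu_t\|^2\ge1/(2\pi^2)$. Summing over $t$ finishes the proof. ∎

**Theorem 9.** *Fix $M>0$, $P_T\ge0$ and $1\le r\le d$, and define $\Gamma$ and $L$ by (1). Suppose that a learner has $\mathbb ER_T(0)\le G\epsilon$ against every adversary. Then there are an adversary and a fixed sequence $u$, with norms at most $M$, path-length at most $P_T$ and rank at most $r$, such that*
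$$\mathbb ER_T(u)\ge cGM\sqrt{T\min\{T,\ \Gamma+L\}}.$$
*If the path-length constraint is replaced by $S_T\le S$, where $r-1\le S<T$, the same holds with $r(d+S)$ in place of $\Gamma$.*

*Proof.* It suffices to prove the bound for each of the two terms separately.

*The complexity term.* Consider first the switching constraint. For $J\le T$, play independent copies of Lemma 8 on $J$ blocks of length $\lfloor T/J\rfloor$, inside a fixed $m$-dimensional subspace. On each block, treat the earlier history as part of the seed and use the comparator $Mv$. On leftover rounds, use zero losses and keep the comparator unchanged. The expected regret is at least $cGM\min\{T,\sqrt{mJT}\}$. By averaging, some fixed comparator sequence attains this.

Both $(m,J)=(d,r)$ and $(m,J)=(r,S+1)$ give rank at most $r$ and at most $S$ switches. The better choice gives the bound with $r(d+S)$.

For the path-length constraint, apply this with $S=\min\{T-1,\lfloor P_T/(2M)\rfloor\}$ and rank $r'=\min\{r,S+1\}$. If $S=T-1$, then $r'(d+S)\ge T$. Otherwise $1+P_T/M\le3(1+S)$ and $d+P_T/M\le3(d+S)$, so $r'(d+S)\ge\Gamma/3$.

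*The logarithmic term.* This is the argument of Streeter and McMahan (2012). The complexity term is at least one, so we may assume $L\ge6$. Fix a unit vector $\mathbf e$. For $\sigma\in\{\pm1\}^T$, let $g_t=\sigma_t\mathbf e$ and $\bar W(\sigma)=\epsilon+\mathbb E\langle g,w\rangle$. The hypothesis says that $\bar W\ge0$. The average of $\bar W$ over uniform $\sigma$ is $\epsilon$.

Let $k=\min\{T,\lfloor L/6\rfloor\}$, and split the horizon into $k$ blocks of length at least $T/(2k)$. By Paley–Zygmund and symmetry, a sum of $n$ signs is at least $\sqrt n/2$ with probability at least $3/32>e^{-3}$. Hence $\sum_t\sigma_t\ge\sqrt{kT}/3$ with probability at least $e^{-3k}$. Some $\sigma$ in this event has
$$\bar W(\sigma)\le\epsilon e^{3k}\le\epsilon(e^L-1)/6=M\sqrt T/6 .$$
For that $\sigma$, the expected regret against the constant comparator $M\mathbf e$ is at least $GM\sqrt{kT}/6$. ∎

Together with the bound $R_T(u)\le G\epsilon+GMT$, Theorems 6 and 9 identify the minimax rate in every regime.

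### 3.3 On the Role of Gaussian Width

Proposition 4 is nearly tight for every class, once we account for the trivial inequality $R_T(u)\le R_T(v)+G\|u-v\|_1$. Define the *truncated width* and the minimax regret by
$$\bar\omega(\mathcal U)=\inf_{\mathcal V}\Big\{\omega(\mathcal V)+\sup_{u\in\mathcal U}\inf_{v\in\mathcal V}\|u-v\|_1\Big\},\qquad V(\mathcal U)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \sup_{u\in\mathcal U}\frac{\mathbb ER_T(u)}G,$$
where $\mathcal V$ ranges over nonempty bounded classes.

**Theorem 10.** *For all $d,T$ and every bounded class $\mathcal U$ containing $0$,*
$$\frac{c\,\bar\omega(\mathcal U)}{\log^{3/2}(2T)}\le V(\mathcal U)\le C\,\bar\omega(\mathcal U).$$

The lower bound is a bandit analogue of Sudakov minoration. Information-theoretic arguments of this kind for random processes appear in Pathak and Zhivotovskiy (2026) and Liu and Zadik (2026). Here we shape the noise to the current posterior, so that no action is especially informative.

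*Proof. Upper bound.* Let $\kappa>\bar\omega(\mathcal U)$, and take $\mathcal V$ for which the expression in braces is below $\kappa$. Some point of $\mathcal V$ has $\|\cdot\|_1$-norm below $\kappa$. Translating that point to the origin preserves the width and leaves every $u\in\mathcal U$ within $\|\cdot\|_1$-distance $2\kappa$ of $\mathcal V$. Now $0\in\mathcal V$, so $\omega(\mathcal V)\ge\|v\|_2/\sqrt{2\pi}$ for all $v\in\mathcal V$. Apply Proposition 4 to this single class with $M=1$ and $\epsilon=\kappa$. It gives $\mathbb E\sup_{u\in\mathcal U}R_T(u)\le CG\kappa$.

*Lower bound.* Suppose that a learner has $\mathbb ER_T(u)\le G\kappa$ for all adversaries and all $u\in\mathcal U$, with $\kappa>0$. Put
$$\tau=4\sqrt{\log(2T)},\qquad\kappa'=(1+\tau)\kappa,\qquad h(x)=\min\{x^2,x\},\qquad\rho_\beta(u)=\sum_th(\beta\|u_t\|).$$
We will use $\rho_\beta(x+y)\le2\rho_\beta(x)+2\rho_\beta(y)$ and $\rho_{2\beta}\le4\rho_\beta$.

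*Step 1: the radius.* Given $u\in\mathcal U$, let $g_t=\sigma_tu_t/\|u_t\|$ with independent uniform signs, and $g_t=0$ if $u_t=0$. For each sign sequence, use the better of the comparators $0$ and $u$. The learner's average gain is zero, so Khintchine's inequality gives
$$\kappa\ge\mathbb E\Big(\sum_t\sigma_t\|u_t\|\Big)_+\ge\frac{\|u\|_2}{2\sqrt3}.$$

*Step 2: packing.* Fix $\beta>0$. Let $\mathcal N\subseteq\mathcal U$ be finite, with $\rho_\beta(u-u')>16\beta\kappa'$ for distinct $u,u'\in\mathcal N$. We claim that
$$\log|\mathcal N|\le\beta\kappa'+3.\tag{10}$$

Draw $u$ uniformly from $\mathcal N$. Let $\mathcal H_t$ be generated by the seed and the first $t$ observations. The map $\psi(x)=x/\max\{1,\|x\|\}$ is the gradient of the Huber function, which is convex and coercive. Let $\mu_t$ be the minimum-norm minimizer over $\mu\in\mathbb R^d$ of the expected Huber function of $\beta(u_t-\mu)$, given $\mathcal H_{t-1}$. Then
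$$\theta_t=\psi\big(\beta(u_t-\mu_t)\big)\quad\text{satisfies}\quad\mathbb E[\theta_t\mid\mathcal H_{t-1}]=0.$$
Let $\alpha_t=\mathbb E[\|\theta_t\|^2\mid\mathcal H_{t-1}]$ and $\Sigma_t=\mathbb E[\theta_t\theta_t^\top\mid\mathcal H_{t-1}]/\alpha_t$, with $\Sigma_t=0$ if $\alpha_t=0$. Draw fresh noise $N_t\sim N(0,\Sigma_t)$, put $B_t=\mathbb I\{\|N_t\|\le\tau\}$, and play
$$g_t=\frac{\theta_t+B_tN_t}{1+\tau}\in\mathcal B.$$

The learner's expected gain is zero. Since $\langle\psi(x),x\rangle=h(\|x\|)\ge\|\psi(x)\|^2$, the assumed regret bound gives
$$\sum_t\mathbb E\alpha_t\le\mathbb E\rho_\beta(u-\mu)=\beta(1+\tau)\,\mathbb E\langle g,u\rangle\le\beta\kappa'.\tag{11}$$

Next we bound the information that the learner collects. As $\operatorname{tr}\Sigma_t\le1$, the conditional mean of $e^{\|N_t\|^2/4}$ is at most $\sqrt2$. Hence $\mathbb P(B_t=0\mid\mathcal H_{t-1})\le\delta_0:=1/(8T^2)$. Given $\mathcal H_{t-1}$, the round-$t$ observation is determined by three items:

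- The value $\langle w_t,\theta_t+N_t\rangle$. This is the output of a Gaussian channel with signal-to-noise ratio $\alpha_t$, or it is identically zero. Its mutual information with $u$ is at most $\alpha_t/2$.
- The bit $B_t$, whose entropy is at most $2\sqrt{\delta_0}\le1/T$.
- The identity of $u$, revealed only if $B_t=0$. This adds entropy at most $\delta_0\log|\mathcal N|$.

By the chain rule and (11),
$$I(u;\mathcal H_T)\le\tfrac12\beta\kappa'+1+\tfrac18\log|\mathcal N|.$$
By (11) and Markov's inequality, $\rho_\beta(u-\mu)\le4\beta\kappa'$ with probability at least $3/4$. At most one point of $\mathcal N$ is this close to $\mu$, so $\mathcal H_T$ identifies $u$ with that probability. Fano's inequality gives $\frac34\log|\mathcal N|\le I(u;\mathcal H_T)+\log2$, which proves (10).

*Step 3: chaining.* Let $K=\lceil\log_2(2T)\rceil$ and $\beta_k=2^k/\kappa'$. For $1\le k\le K$, let $\mathcal N_k$ be a maximal set that is separated as in Step 2 with $\beta=\beta_k$. Let $\mathcal N_0=\{0\}$. Then $\log|\mathcal N_k|\le2^k+3$, and each $u\in\mathcal U$ has a point $u^k\in\mathcal N_k$ with
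$$\rho_{\beta_k}(u-u^k)\le16\cdot2^k.$$
For $k=0$ this follows from Step 1. The links $\Delta^k=u^k-u^{k-1}$ therefore satisfy $\rho_{\beta_k}(\Delta^k)\le96\cdot2^k$.

Split any $x$ with $\rho_{\beta_k}(x)\le96\cdot2^k$ as $x'+x''$, where $x'$ keeps the rounds with $\beta_k\|x_t\|\le1$. Then
$$\|x'\|_2\le10\kappa'2^{-k/2},\qquad\|x''\|_1\le96\kappa'.$$
Let $\mathcal V=\{\sum_{k=1}^K(\Delta^k)':u\in\mathcal U\}$. The $k$th summand takes at most $e^{C2^k}$ values, so (2) gives $\omega(\mathcal V)\le CK\kappa'$. The same splitting gives
$$\|u-u^K\|_1\le96\kappa'+10\kappa'\sqrt T\,2^{-K/2}\le106\kappa'.$$
Every $u\in\mathcal U$ is thus within $\|\cdot\|_1$-distance $CK\kappa'$ of $\mathcal V$. Hence $\bar\omega(\mathcal U)\le CK\kappa'\le C\kappa\log^{3/2}(2T)$. ∎

## 4 Discussion

Against adaptive losses, the cost of bandit feedback is governed by how well the comparator class correlates with Gaussian noise. The product $d(1+S_T)$ arises when each switch opens a new direction, or when the directions already fill the space. For comparators of rank $r$ the right quantity is $r(d+S_T)$, and it can be attained without knowing $r$, the subspace, the switches or the scale. Our lower bounds use adaptive losses, and we make no optimality claim for oblivious ones.

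Two questions remain. First, the instance in Theorem 6 mixes infinitely many strategies, and we do not know whether its exact rate can be reached in polynomial time. Second, Theorem 10 leaves a gap of $\log^{3/2}(2T)$ for general classes. When $d=1$, the minimax regret is the Rademacher width of the class, so closing the gap would contain the Bernoulli theorem of Bednorz and Latała (2014) as a special case.

## References

- W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Annals of Mathematics*, 2014.
- O. Bousquet and M. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 2002.
- S. Bubeck, N. Cesa-Bianchi and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
- N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 1999.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
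- S. Dirksen. Tail bounds via generic chaining. *Electronic Journal of Probability*, 2015.
- D. Foster, A. Rakhlin and K. Sridharan. Adaptive online learning. *NeurIPS*, 2015.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- D. van der Hoeven, A. Cutkosky and H. Luo. Comparator-adaptive convex bandits. *NeurIPS*, 2020.
- A. Jacobsen, D. Baudry, S. Ito and N. Cesa-Bianchi. A perturbation approach to unconstrained linear bandits. *ICML*, 2026. arXiv:2603.28201.
- A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. *COLT*, 2022.
- W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
- J. Liu and I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031, 2026.
- H. Luo, M. Zhang, P. Zhao and Z.-H. Zhou. Corralling a larger band of bandits: a case study on switching regret for linear bandits. *COLT*, 2022.
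- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- J. J. Mayo. Curvature-matched exploration: high-probability $\tilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836, 2026.
- H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT*, 2014.
- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.
- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.
- A. Rumi, A. Jacobsen, N. Cesa-Bianchi and F. Vitale. Parameter-free dynamic regret for unconstrained linear bandits. *AISTATS*, 2026. arXiv:2603.25916.
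- M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. *NeurIPS*, 2012.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- L. Zhang, S. Lu and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
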